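# LSTM Neural Networks: From Probabilistic to Worst-Case Safety Verification of Stable Analytic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when tests on random inputs certify a Long Short Term Memory (LSTM) model for all bounded inputs, over an unbounded horizon, once initial transients are discarded. The networks satisfy an incremental stability condition with fixed weight bounds and margin. It is shown that they approximate a plant uniformly to every accuracy $\delta$, with output weights polynomial in $1/\delta$, if and only if the plant is analytic with exponentially fading memory.

Two laws are then proved for this class, under white inputs and fixed bounds on amplitude and analyticity. Both are sharp up to constants in the exponents. The first converts a probabilistic bound on the model-plant mismatch into a worst-case bound. The second gives the number of samples beyond which every model of the class that fits the data closely enough is $\delta$-accurate for all inputs. This number is $\delta^{-\Theta(\ln^2T)}$ for large $T$ and small $\delta$, where $T$ is the memory length times the number of inputs. Neither law involves the state dimension or the network width. Finally, with small bounded noise, LSTMs fitted to polynomially many white or multilevel pseudo-random scenarios approximate the plant's output reachable set for that input class.

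**Keywords:** LSTM, Incremental Stability, Safety Verification, Scenario Approach, Sample Complexity.

## 1. Introduction

Recurrent neural networks are now common plant models in predictive control, and LSTMs are among the most used. Bonassi et al. (2020) gave a condition on the weights of an LSTM that ensures Input-to-State Stability (ISS). They also proposed to compare network and plant through reachable sets estimated by the Scenario Approach (Campi et al., 2009). Terzi et al. (2021) added a condition for incremental stability and a scenario bound on the model-plant mismatch. ISS conditions in the infinity norm appear in De Carli et al. (2025).

A scenario bound, however, holds only for most inputs, drawn from the test distribution, over the test horizon. A controller chooses its own inputs and runs indefinitely, so robust design needs a worst-case bound. General methods for obtaining one from samples are expensive. Their cost is exponential in the dimension of the uncertainty for scenario programs (Mohajerin Esfahani et al., 2015), and in the state dimension and horizon for Lipschitz reachability (Liu et al., 2026). Fading memory alone does not remove the difficulty (Dahleh et al., 1995). Even when the memory decays exponentially, the metric entropy of Lipschitz systems at accuracy $\delta$ is $\exp(\Theta(\ln^2(1/\delta)))$ (Pan et al., 2024).

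LSTMs, like many first-principles models, are also analytic. Analyticity is known to make random experiments informative for finitely parametrized systems (Sontag, 2002; Musavi et al., 2024). Inequalities of Remez type propagate smallness for polynomials and analytic functions (Brudnyi and Ganzburg, 1973; Nazarov et al., 2003), and related inequalities control distribution shift in polynomial regression (Kalavasis et al., 2024). On the modeling side, fading memory gives universal approximation (Boyd and Chua, 1985; Grigoryeva and Ortega, 2018), while stable approximation by recurrent networks forces exponential decay of memory (Wang et al., 2023). These results do not say how many random data make a model of arbitrary size reliable for all inputs.

This paper answers that question in three steps.

1. The plants that incrementally stable LSTMs, with fixed weight bounds and margin, can model with polynomial output weights are characterized (Theorem 1). They are exactly the analytic plants with exponentially fading memory.
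2. For this class, with fixed analyticity bounds and white inputs, matching upper and lower bounds are proved for validation (Theorem 2) and training (Theorem 3). The sample size is quasi-polynomial in the memory length, whereas it is exponential for Lipschitz systems.
3. These tools are combined into a worst-case guarantee for LSTMs fitted to data with small bounded noise (Theorem 4). It covers Multilevel Pseudo-Random Signals (MPRS), the inputs used by Bonassi et al. (2020).

Several devices in the proofs are borrowed. These are memory truncation (Boyd and Chua, 1985; Miller and Hardt, 2019), reduction to a ray (Brudnyi and Ganzburg, 1973), a change of variable in a Taylor series (as in Barvinok, 2016), the union bound of Blumer et al. (1987), and extraction of monomials by varying the weights of a network (Mhaskar, 1996).

**Notation:** The maximum norm and its induced matrix norm are written $|\cdot|_\infty$, the Hadamard product is $\circ$, and $x^+=x(t+1)$. The activations are $\sigma_g(x)=1/(1+e^{-x})$ and $\sigma_c=\tanh$. Inputs lie in $\mathcal U=[-1,1]^{n_u}$ and the output is scalar.

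The *history* at time $t$ is $v=(v_1,v_2,\dots)\in\mathcal H=\mathcal U^{\mathbb N}$, with $v_j=u(t-j)$. Its *$k$-window* is $(v_1,\dots,v_k)\in[-1,1]^{kn_u}$. For $F:\mathcal H\to\mathbb R$, let $\|F\|=\sup_{\mathcal H}|F|$. An input is *white* if all its entries are independent and uniform on $[-1,1]$.

For $r>0$, let $\Omega_r=\{\cos(\varphi+iy):\varphi\in\mathbb R,\ |y|<r\}$ and $R=\cosh r$. This is the interior of an ellipse with foci $\pm1$. Its points have modulus below $R$ and lie within $\sinh r$ of $[-1,1]$. The letters $c,C$ denote positive constants that depend only on $r$ and may change between occurrences.

## 2. LSTM networks

### 2.1 State space form

Consider the network

$$
\begin{aligned}
x^+&=\sigma_g(W_fu+U_f\xi+b_f)\circ x+\sigma_g(W_iu+U_i\xi+b_i)\circ\sigma_c(W_cu+U_c\xi+b_c),\\
\xi^+&=\sigma_g(W_ou+U_o\xi+b_o)\circ\sigma_c(x^+),\\
y&=C_y\xi+b_y,
\end{aligned}\tag{1}
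$$

with $x,\xi\in\mathbb R^{n_x}$. Its *width* is $n_x$ and its *readout size* is $\Gamma=|[C_y\ b_y]|_\infty$, the sum of the moduli of the output weights and bias. For $*\in\{f,i,o\}$, put $\bar\sigma_*=\sigma_g(|[W_*\ U_*\ b_*]|_\infty)$, and define

$$
\bar x=\frac{\bar\sigma_i}{1-\bar\sigma_f},\qquad
\bar\alpha=\frac{\bar x|U_f|_\infty+|U_i|_\infty}{4}+\bar\sigma_i|U_c|_\infty,\qquad
A=\begin{bmatrix}\bar\sigma_f&\bar\alpha\\ \bar\sigma_o\bar\sigma_f&\ \bar\sigma_o\bar\alpha+\frac14|U_o|_\infty\end{bmatrix}.
$$

**Definition 1 (Certified networks).** Let $B\ge1$ and $\mu\in[1/2,1)$. The class $\mathcal L(B,\mu)$ consists of the networks (1), of any width, such that the eight matrices $W_*,U_*$ have infinity norm at most $B$ and $A$ has spectral radius at most $\mu$.

This is an infinity-norm variant of the incremental stability condition of Terzi et al. (2021).

### 2.2 Input-output analysis

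**Definition 2 (Analytic fading memory).** Let $M\ge0$, $\lambda\in[1/2,1)$ and $r>0$. A functional $F:\mathcal H\to\mathbb R$ belongs to $\mathcal A(M,\lambda,r)$ if the following hold for every $k\ge1$.

- (A1) $|F(v)-F(v')|\le M\lambda^k$ whenever $v$ and $v'$ have the same $k$-window.
- (A2) For any fixed $v_{k+1},v_{k+2},\dots$, the dependence of $F$ on the $k$-window extends holomorphically to $\Omega_r^{kn_u}$, with modulus at most $M$.

The memory length times the number of inputs is denoted by

$$T=\frac{n_u}{1-\lambda}\ge2 .$$

Consider now a system $\chi^+=f(\chi,u)$, $y=g(\chi)$, with a compact invariant set $\mathcal X$ that is the closure of its interior. Suppose that the following hold for some $K\ge1$ and $K_g\ge0$.

- (H1) $f$ and $g$ extend holomorphically to the complex points at $|\cdot|_\infty$-distance less than $1/K$ from $\mathcal X\times\mathcal U$ and $\mathcal X$, respectively. There $|f|_\infty\le K$ and $|g|\le K_g$.
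- (H2) Trajectories in $\mathcal X$ with the same input satisfy $|\chi(t)-\chi'(t)|_\infty\le K\lambda^t|\chi(0)-\chi'(0)|_\infty$.

By compactness, (H1) holds whenever $f$ and $g$ are real-analytic near these sets. By (H2), the output obtained by applying $v_k,\dots,v_1$ in this order converges as $k\to\infty$, to a limit $F(v)$ independent of the initial state. We identify the system with this functional. Its actual output differs from $F$ only by a transient of order $\lambda^t$, so bounds in $\|\cdot\|$ cover all inputs and all horizons.

**Proposition 1.** *Under (H1) and (H2), $F\in\mathcal A(M_0K_g,\lambda,r)$, where $M_0$ and $r$ depend only on $K$ and $\lambda$.*

**Proposition 2.** *Every network in $\mathcal L(B,\mu)$ belongs to $\mathcal A(M_0\Gamma,\sqrt\mu,r_0)$, where $M_0$ and $r_0$ depend only on $B$ and $\mu$.*

Both propositions are proved in Appendix A. The next theorem, proved in Appendix C, shows that Definition 2 describes exactly what certified networks can model at polynomial cost.

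**Theorem 1.** *For $F:\mathcal H\to\mathbb R$, the following are equivalent.*

*(a) $F\in\mathcal A(M,\lambda,r)$ for some $M,\lambda,r$.*

*(b) There are $B$, $\mu$ and $a>0$ such that, for every $\delta\in(0,1/2]$, some network $\hat F\in\mathcal L(B,\mu)$ has $\Gamma\le\delta^{-a}$ and $\|F-\hat F\|\le\delta$.*

*Under (a), one can take $B=1$, $\mu=1/2$ and width at most $\delta^{-a}$, with $a$ depending only on $M,\lambda,r,n_u$. These networks also satisfy the stability conditions of Bonassi et al. (2020) and Terzi et al. (2021).*

## 3. Safety verification

The mismatch between a plant and a model that both satisfy Definition 2 also satisfies it, with the sum of the two $M$, the larger $\lambda$ and the smaller $r$. After scaling the output, it is therefore a functional $E\in\mathcal A(1,\lambda,r)$.

### 3.1 Validation of a given network

The Scenario Approach provides statements of the form

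$$\mathbb P\{|E(v)|>\eta\}\le\varepsilon.\tag{2}$$

The following theorem determines what (2) implies in the worst case. It is proved in Appendix D.

**Theorem 2.** *Let the input be white, let $\eta\in(0,1/3]$ and $\varepsilon\in(0,1/2]$, and put*

$$\Lambda=\ln\Big(2+T\,\frac{\ln(1/\eta)}{\ln(1/\varepsilon)}\Big).$$

*(a) Every $E\in\mathcal A(1,\lambda,r)$ satisfying (2) has $\|E\|\le3\,\eta^{c/\Lambda}$.*

*(b) Some $E\in\mathcal A(1,\lambda,r)$ satisfying (2) has $\|E\|\ge c\,\eta^{C/\Lambda}$.*

**Remark 1.** Suppose that $E$ is fixed before the test, and that $\eta$ bounds $|E|$ on $N$ independent scenarios. Then (2) holds with confidence $1-(1-\varepsilon)^N$. With $\varepsilon=1/2$, twenty scenarios thus give the bound (a), valid for every input, with confidence $1-10^{-6}$. The price is paid in precision, since $\eta$ must be much smaller than the desired bound. Part (b) shows that (2) cannot give more.

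### 3.2 Verification on the training data

A trained model depends on the data, so Remark 1 does not apply to its training error. Given a list $S$ of histories $v^{(1)},\dots,v^{(N)}$, define

$$
\Delta(S,\eta)=\sup\big\{\|E\|:\ E\in\mathcal A(1,\lambda,r),\ |E(v^{(i)})|\le\eta\text{ for all }i\big\}.
$$

This is the largest mismatch that can go unnoticed on the data, and is a radius of random information in the sense of Hinrichs et al. (2020). The main result, proved in Appendix E, locates the sample size at which it becomes small.

**Theorem 3.** *Let $S$ consist of the histories at $N$ distinct, preassigned instants of one white signal, or of several independent white signals.*

*(a) Let $\delta\in(0,1/3]$ and $\beta\in(0,1)$. If*

$$N\ge\delta^{-C\ln^2T}\ln(e/\beta),$$

*then $\Delta(S,\delta^{C\ln T})\le\delta$ with probability at least $1-\beta$.*

*(b) There are $T_0$ and $\delta_0>0$, depending only on $r$, such that if $T\ge T_0$, $0<\delta\le\delta_0$ and*

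$$N\le\delta^{-c\ln^2T},$$

*then $\Delta(S,0)\ge\delta$ with probability at least $1-\delta$.*

**Remark 2.** Above the threshold in (a), a single record rules out overfitting for all models in the class simultaneously. Below the threshold in (b), two plants $E$ and $-E$ produce identical noise-free data, and no model is closer than $\delta$ to both.

It remains to apply these ideas to the networks of Theorem 1, whose readout grows with the required accuracy, and to inputs that are not white.

**Definition 3 (Regular input class).** Let $q\in(0,1]$. A set $\mathcal V\subseteq\mathcal H$ carrying a probability measure is *$q$-regular* if, for every $k$, its $k$-windows form a finite union of compact convex sets $Z$, and the law of the $k$-window dominates $q^k$ times the uniform law on each $Z$. The uniform law is taken within the affine hull of $Z$.

White inputs are $1$-regular, with $\mathcal V=\mathcal H$. Stationary MPRS with independent uniform levels and i.i.d. holding times from a finite set are also regular. Indeed, given the switching pattern, the window is uniform on a linear image of a cube. Each feasible pattern has probability at least $(p_{\min}/t_{\max})^k$, where $p_{\min}$ is the least probability of a holding time and $t_{\max}$ is the longest holding time.

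**Theorem 4.** *Let the plant be $F\in\mathcal A(M,\lambda,r)$, let $\mathcal V$ be $q$-regular, fix $B$ and $\mu$, and let $a$ be as in Theorem 1. There are $a'$ and $\delta_1>0$, depending only on $M,\lambda,r,n_u,q,B,\mu$, with the following property.*

*Let $0<\delta\le\delta_1$ and $\beta\in(0,1)$. Draw $N\ge\delta^{-a'}\ln(e/\beta)$ independent scenarios $v^{(i)}$ from $\mathcal V$, with measurements $y_i$ satisfying $|y_i-F(v^{(i)})|\le\delta^2$. Then the training constraints*

$$\hat F\in\mathcal L(B,\mu),\qquad\Gamma\le\delta^{-2a},\qquad\max_i|\hat F(v^{(i)})-y_i|\le2\delta^2\tag{3}$$

*are feasible with width at most $\delta^{-2a}$. Moreover, with probability at least $1-\beta$, every solution of (3), of any width, satisfies*

$$|\hat F(v)-F(v)|\le\delta\qquad\text{for all }v\in\mathcal V.$$

The proof is in Appendix F. In particular, the output reachable sets $\hat F(\mathcal V)$ and $F(\mathcal V)$ are within Hausdorff distance $\delta$. Under any controller whose inputs stay in $\mathcal V$, the plant behaves as the network plus an output disturbance of size at most $\delta$.

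## 4. Examples

The following examples show the role of the assumptions.

**ISS alone is not enough.** The condition of Bonassi et al. (2020) reads

$$(1+\bar\sigma_o)\bar\sigma_f<1,\qquad(1+\bar\sigma_o)\bar\sigma_i|U_c|_1<1,\tag{4}$$

where $|\cdot|_1$ is the induced 1-norm. Set all entries of $b_c$ to $1$, and all other parameters in the equation for $x^+$ to zero. Then $\bar\sigma_f=1/2$ and $U_c=0$, so (4) holds for any output gate. In steady state every entry of $x$ equals $\tanh1$, and

$$\xi^+=\kappa\,\sigma_g(W_ou+U_o\xi+b_o),\qquad\kappa=\tanh(\tanh1).\tag{5}$$

With one cell, one input, $U_o=8/\kappa$ and $b_o=-4$, the variable $z=2\xi/\kappa-1$ obeys $z^+=\tanh(2z+W_ou/2)$. Start from $z=0$ and compare $W_o=0$ with a small $W_o>0$. On any fixed horizon the two responses can be made arbitrarily close for all inputs. Under $u\equiv1$, however, they eventually differ by more than $0.9$.

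**Lipschitz fading memory is not enough.** For $\delta\le1/4$, let $E(v)=\max\{0,\ \delta-\sup_j\lambda^j|v_j|_\infty\}$, so that $\|E\|=\delta$. Under white inputs,

$$\mathbb P\{E\ne0\}\le\prod_{j\ge1}\min\{1,\delta\lambda^{-j}\}^{n_u}\le\exp\big(-T\ln^2(1/\delta)/16\big),$$

where the last step compares the sum of logarithms with an integral. This mismatch stays invisible for a number of samples that is exponential in $T$ and superpolynomial in $1/\delta$.

**The largest sampled output converges slowly.** For the scalar plant $y^+=(y+u)/2$, the reachable set has radius $1$. An output above $1-\delta$ requires $1-v_j<2^j\delta$ for every $j$. By the same product bound, this has probability at most $\exp(-\ln^2(1/\delta)/8)$. The plain scenario estimate of the radius therefore needs superpolynomially many samples to reach accuracy $\delta$, whereas Theorem 4 needs polynomially many.

## 5. Conclusions

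Certified LSTMs approximate with polynomial output weights exactly the analytic plants with exponentially fading memory. For these plants, random tests give worst-case guarantees. Under white inputs, the required precision and sample size have been determined up to constants in the exponents.

The constants have not been optimized and can be very large for small $r$. A numerical certificate also requires prior bounds on $M,\lambda,r$ for the plant. Sharpness refers to the whole class $\mathcal A(1,\lambda,r)$ at fixed $r$, and smaller classes may need fewer data. The value of $r$ given by Propositions 1 and 2 can decrease as $\lambda\to1$, although it can be kept fixed for systems such as $\chi^+=\lambda\chi+(1-\lambda)u$ with a fixed analytic output map.

## Appendix A. Proofs of Propositions 1 and 2

**Proposition 1.** The steady states of two histories with the same $k$-window differ by at most $2K^2\lambda^k$. By the Schwarz lemma along complex lines, $g$ is $2KK_g$-Lipschitz on $\mathcal X$. This gives (A1).

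For (A2), fixing the older inputs fixes an initial state in $\mathcal X$. Given a window in $\Omega_r^{kn_u}$, choose a real window within distance $s=\sinh r$ of it. Let $z_t$ be the difference between the complex and real trajectories, so that $z_0=0$. Cauchy's estimates along complex lines give

$$z_{t+1}=J_tz_t+w_t,\qquad|w_t|_\infty\le K_1\big(s+|z_t|_\infty^2\big),$$

as long as $s$ and $|z_t|_\infty$ are at most $1/(2K)$. Here $J_t$ is the state Jacobian along the real trajectory, and $K_1$ depends only on $K$.

Differentiating (H2) at interior points of $\mathcal X$, and using continuity, shows that any product of $j$ consecutive Jacobians has norm at most $K\lambda^j$. Hence

$$|z_{t+1}|_\infty\le K_2\Big(s+\max_{j\le t}|z_j|_\infty^2\Big),\qquad K_2=\frac{KK_1}{1-\lambda}.$$

Choose $r$ so that $4K_2^2s\le1$ and $\max\{1,2K_2\}\,s\le1/(2K)$. By induction, $|z_t|_\infty\le2K_2s$ for all $t$. The complex trajectory thus stays in the domain of (H1), and the output is holomorphic in the window and bounded by $K_g$. ∎

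**Proposition 2.** The box $\mathcal X=\{|x|_\infty\le\bar x,\ |\xi|_\infty\le1\}$ is invariant. The Lipschitz constants of $\sigma_g$ and $\sigma_c$ are $1/4$ and $1$. Two trajectories with the same input therefore satisfy

$$
\begin{aligned}
|x^+-x'^+|_\infty&\le\bar\sigma_f|x-x'|_\infty+\bar\alpha|\xi-\xi'|_\infty,\\
|\xi^+-\xi'^+|_\infty&\le\bar\sigma_o|x^+-x'^+|_\infty+\tfrac14|U_o|_\infty|\xi-\xi'|_\infty .
\end{aligned}
$$

The vector of these two distances is thus dominated by a linear system with matrix $A$. Since $A$ is nonnegative, $\bar\sigma_f\le\mu$. Hence $\bar x\le1/(1-\mu)$, and the entries of $A$ are bounded in terms of $B$ and $\mu$. The Schur form of this $2\times2$ matrix gives $|A^t|_\infty\le K\mu^{t/2}$, with $K$ depending only on $B$ and $\mu$. This is (H2).

Both activations are holomorphic, bounded and Lipschitz on the strip $|\operatorname{Im}z|\le1$. A complex perturbation of $(x,\xi,u)$ of size $s$ moves each gate argument by at most $2Bs$. For small $s$, it moves $x^+$ by at most a constant times $s$, the constant depending only on $B$ and $\mu$. After enlarging $K$, (H1) therefore holds with $K_g=2\Gamma$, and Proposition 1 applies. ∎

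## Appendix B. Auxiliary results

The following facts are used repeatedly. For $\lambda\in[1/2,1)$, one has $e^{-2(1-\lambda)}\le\lambda\le e^{-(1-\lambda)}$. The truncation $F_k(v)=F(v_1,\dots,v_k,0,0,\dots)$ of $F\in\mathcal A(M,\lambda,r)$ satisfies $\|F-F_k\|\le M\lambda^k$. Finally, for a real polynomial $p$ in the $k$-window,

$$|p|\le1\text{ on }\Omega_r^{kn_u}\quad\Longrightarrow\quad\tfrac12\lambda^kp\in\mathcal A(1,\lambda,r).\tag{6}$$

In Lemmas 1 to 3, $h$ is holomorphic on $\Omega_r^n$, bounded there by $1$, and real on $[-1,1]^n$.

**Lemma 1.** *There is $\varrho\in(0,1)$, depending only on $r$, such that for every $d\ge0$ some real polynomial $p$ of total degree at most $d$ satisfies $|h-p|\le\varrho^{d+1}/(1-\varrho)$ on $[-1,1]^n$.*

*Proof.* Let $\phi$ map the unit disc conformally onto $\Omega_r$, with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry it is real on $(-1,1)$, and $\varrho=\phi^{-1}(1)\in(0,1)$. For $w\in[-1,1]^n$, the function $h(\phi(\zeta)w)=\sum_ja_j(w)\zeta^j$ is bounded by $1$ on the disc, so $|a_j(w)|\le1$. Since $\phi(0)=0$, each $a_j$ is a real polynomial of degree at most $j$. Take $p=\sum_{j\le d}a_j\varrho^j$. ∎

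**Lemma 2.** *If $|h|\le\eta$ on $[-1,1]^n$ and $\theta\in(0,1)$, then $|h|\le\eta^{1-\theta}$ on $\Omega_{\theta r}^n$.*

*Proof.* Write the coordinates of a point as $\cos(\varphi_j+iy_j)$, with $|y_j|<\theta r$. The function $\zeta\mapsto h\big((\cos(\varphi_j+\zeta y_j/\theta))_j\big)$ is bounded by $1$ for $0\le\operatorname{Im}\zeta\le1$, and by $\eta$ for real $\zeta$. Apply Hadamard's three-lines theorem at $\zeta=i\theta$. ∎

**Lemma 3.** *Let $Z\subseteq[-1,1]^n$ be compact and convex, and let $\eta,s\in(0,1)$. Suppose that $\{|h|>\eta\}$ has probability at most $s^n$ under the uniform law on $Z$. Then:*

*(i) $\sup_Z|h|\le\eta^{\,c/\ln(e/(1-s))}$, where $c\le1$.*

*(ii) If $s\le1/4$, then $\sup_Z|h|\le C\eta^{1-C\sqrt s}$.*

*Proof.* The case of a single point is trivial, so let $Z$ have dimension $n'\ge1$ and fix $w\in Z$. Suppose that, on every ray from $w$ meeting $Z$ in a nondegenerate segment, $\{|h|>\eta\}$ occupies a fraction larger than $s$ of that segment. Integration in polar coordinates then gives it probability larger than $s^{n'}\ge s^n$, a contradiction. Hence there is a segment in $Z$, with endpoint $w$, on which the fraction is at most $s$.

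Parametrize this segment affinely by $t\in[-1,1]$. Each coordinate has the form $a+bt$ with $|a|+|b|\le1$, and so maps $\Omega_r$ into itself, by convexity and symmetry. We obtain a function $\tilde h$, holomorphic and bounded by $1$ on $\Omega_r$, with $|\tilde h|\le\eta$ on a compact set $I\subseteq[-1,1]$ of measure $|I|\ge2(1-s)$. It suffices to bound $\tilde h$ on $[-1,1]$.

(i) Let $\mathsf g$ be the Green function of $\Omega_r$, and put $V(z)=|I|^{-1}\int_I\mathsf g(z,t)\,dt$. We have $\mathsf g(z,t)\le\ln(2R/|z-t|)$. The integral of this bound is largest when $I$ is an interval centered at $z$, so

$$V\le\bar V:=\ln\frac{2eR}{1-s}.$$

On $[-1,1]$, $V\ge\mathsf g_0:=\min_{[-1,1]^2}\mathsf g>0$. The function $\ln|\tilde h|+\ln(1/\eta)\,V/\bar V$ is subharmonic on $\Omega_r\setminus I$. Its upper limits on $I$ and on $\partial\Omega_r$ are at most zero. By the maximum principle, $|\tilde h|\le\eta^{\mathsf g_0/\bar V}$ on $[-1,1]$, which gives (i).

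(ii) Apply Lemma 1 to $\tilde h$ with $d=\lfloor\ln\eta/\ln\varrho\rfloor$. The resulting polynomial $p$ is within $C\eta$ of $\tilde h$ on $[-1,1]$, and so is bounded by $C\eta$ on $I$. The inequality of Remez (1936) states that

$$\sup_{[-1,1]}|p|\le\mathsf T_d(4/|I|-1)\,\sup_I|p|,$$

where $\mathsf T_d$ is the Chebyshev polynomial. Here

$$\mathsf T_d\Big(\frac{1+s}{1-s}\Big)\le\Big(\frac{1+\sqrt s}{1-\sqrt s}\Big)^d\le e^{3d\sqrt s}\le\eta^{-C\sqrt s},$$

and (ii) follows. ∎

**Lemma 4.** *Let $\eta\in(0,1/3]$, $\varepsilon,\beta\in(0,1)$ and $k=\lceil\ln(4/\eta)/(1-\lambda)\rceil$. Let $\mathbb P$ be any law on $\mathcal H$. Take*

$$N\ge\varepsilon^{-1}\big(\eta^{-C\ln T}+\ln(1/\beta)\big)$$

*histories whose $k$-windows are independent and have the law induced by $\mathbb P$. With probability at least $1-\beta$, every $E\in\mathcal A(1,\lambda,r)$ that is bounded by $\eta$ on these histories satisfies $\mathbb P\{|E|>3\eta\}\le\varepsilon$.*

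*Proof.* By truncation and Lemma 1, every $E$ is within $\eta/2$ of a polynomial in the $k$-window, of norm at most $2$ and degree at most $d=\lceil C\ln(1/\eta)\rceil$. There are $n=kn_u\le CTd$ variables. The dimension of this space of polynomials is therefore

$$D=\binom{n+d}{d}\le\Big(\frac{e(n+d)}{d}\Big)^d\le\eta^{-C\ln T}.$$

Its ball of radius $2$ has an $\eta/2$-net $\mathcal N$ with at most $(1+8/\eta)^D$ elements. Hence $\ln|\mathcal N|\le\eta^{-C\ln T}$.

Call $p\in\mathcal N$ *bad* if $\mathbb P\{|p|>2\eta\}>\varepsilon$. The probability that some bad $p$ is bounded by $2\eta$ on all the samples is at most $|\mathcal N|e^{-\varepsilon N}\le\beta$. Outside this event, every $E$ in the statement is within $\eta$ of an element of $\mathcal N$ that is not bad. ∎

## Appendix C. Proof of Theorem 1

**(b) implies (a).** Let $\hat F_j$ be a network for $\delta=2^{-j}$, and put $G_j=\hat F_{j+1}-\hat F_j$. Then $F=\hat F_1+\sum_{j\ge1}G_j$ and $\|G_j\|\le2^{1-j}$. By Proposition 2, $G_j\in\mathcal A(M_12^{aj},\sqrt\mu,r_0)$, with $M_1$ independent of $j$.

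Take $\theta=1/(2a+2)$, so that $2^{-j(1-\theta)}2^{aj\theta}=2^{-j/2}$. By Lemma 2, the extension of $G_j$ is $O(2^{-j/2})$ on $\Omega_{\theta r_0}^{kn_u}$, uniformly in $k$ and in the older inputs. Summing over $j$ gives (A2). If $v$ and $v'$ have the same $k$-window, then

$$|G_j(v)-G_j(v')|\le\min\{2^{2-j},\,M_12^{aj}\mu^{k/2}\}=O(2^{-j/2}\mu^{\theta k/2}).$$

Summing again gives (A1), with $\lambda=\mu^{\theta/2}$.

**(a) implies (b).** Put $L=\ln(1/\delta)$. In this part, the constants in $O(\cdot)$ depend only on $M,\lambda,r,n_u$.

*Step 1: reduction to monomials.* Let $p$ be a polynomial of degree at most $D$ in $n\le D$ variables. Then

$$\text{the sum of the moduli of its coefficients is at most }24^D\sup_{[-1,1]^n}|p|.\tag{7}$$

Indeed, Fourier expansion of $p(\cos\varphi_1,\dots,\cos\varphi_n)$ writes $p$ as a sum of at most $2^n\binom{n+D}{D}\le8^D$ products of Chebyshev polynomials, with coefficients bounded by $\sup|p|$. By the Chebyshev recursion, the moduli of the coefficients of each product sum to at most $3^D$.

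By truncation and Lemma 1, $F$ is within $\delta/2$ of a polynomial of degree at most $d$ in the $k$-window, with $k,d=O(L)$. It has $e^{O(L)}$ monomials. By (7), the moduli of its coefficients sum to $e^{O(L)}$. It remains to realize each monomial $v^\alpha=\prod_{j\le k}v_j^{\alpha_j}$, where the $\alpha_j$ are multi-indices and $|\alpha|\le d$.

*Step 2: a chain of cells.* Use cells of the form (5), and put $b=\pi/\sqrt3$. A *chain* has $2k$ cells, indexed by $(j,\pm)$, and parameters $\vartheta=(s,w_1,\dots,w_k)\in\mathbb R^{1+kn_u}$. The argument of the output gate of cell $(j,\pm)$ is

$$b+w_j^Tu\pm\zeta_{j+1}/2,\qquad\text{where }\ \zeta_j=\xi_{j,+}-\xi_{j,-}\ \ (j\le k),\qquad\zeta_{k+1}=s.$$

The constant $s$ is part of the bias. Define $\psi(y,z)=\kappa[\sigma_g(b+y+z/2)-\sigma_g(b+y-z/2)]$. In steady state, $\zeta_1$ equals

$$G(\vartheta;v)=\psi\big(w_1^Tv_1,\ \psi(w_2^Tv_2,\ \dots,\ \psi(w_k^Tv_k,s)\dots)\big).$$

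Since $|\sigma_g'(z)|\le1/2$ for $|\operatorname{Im}z|\le3/2$, we have $|\psi(y,z)|\le|z|/2$ for complex $y,z$ of modulus at most $1$. Hence $G(\cdot\,;v)$ is holomorphic and bounded by $1$ on the polydisc of radius $1/n_u$.

Because $\psi(y,0)=0$, the derivative of $G$ in $s$ at $s=0$ is $\kappa^k\prod_j\sigma_g'(b+w_j^Tv_j)$. The Taylor coefficient of $s\,w^\alpha$ in $G$ is therefore $\gamma_\alpha v^\alpha$, where

$$\gamma_\alpha=\kappa^k\prod_{j=1}^k\frac{\sigma_g^{(|\alpha_j|+1)}(b)}{\alpha_j!}.$$

*Step 3: a lower bound on $\gamma_\alpha$.* For $l\ge1$, the partial fraction expansion of $\sigma_g$ gives

$$\frac{\sigma_g^{(l)}(b)}{l!}=(-1)^l\sum_{j\in\mathbb Z}\big(b-i\pi(2j+1)\big)^{-l-1}.$$

The two nearest poles contribute $2(\sqrt3/2\pi)^{l+1}\cos((l+1)\pi/3)$ to the sum, and this cosine has modulus at least $1/2$. The other poles contribute, in modulus, at most $2(\sqrt3/2\pi)^{l+1}$ times

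$$\sum_{j\ge1}\frac{4/3}{(2j+1)^2}=\frac43\Big(\frac{\pi^2}{8}-1\Big)<\frac13.$$

Thus $|\sigma_g^{(l)}(b)|/l!\ge4^{-l-1}/3$. Since $\alpha_j!\le(|\alpha_j|+1)!$, it follows that $|\gamma_\alpha|\ge(\kappa/48)^k4^{-d}$.

*Step 4: extraction of the coefficient.* Let $D\ge\max\{kn_u+1,\,d+1\}$. Consider the polynomials in $\vartheta$ of degree at most $D$, with the supremum norm on the unit cube. By (7), taking the coefficient of $s\,w^\alpha$ is a linear functional of norm at most $24^D$.

The dual unit ball is the convex hull of the signed point evaluations. By Carathéodory's theorem, the functional therefore has the form $p\mapsto\sum_ic_ip(\vartheta_i)$, with at most $4^D+1$ points of the cube and $\sum_i|c_i|\le24^D$.

Put $\tau=1/(100n_u)$. By Cauchy's estimates, the homogeneous part of degree $j$ of $\vartheta\mapsto G(\tau\vartheta;v)$ is at most $100^{-j}$ on the cube. The remainder after degree $D$ is thus at most $100^{-D}$. Consequently, for every history $v$,

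$$\Big|\sum_ic_iG(\tau\vartheta_i;v)-\tau^{|\alpha|+1}\gamma_\alpha v^\alpha\Big|\le(24/100)^D\le4^{-D}.$$

Divide by $\tau^{|\alpha|+1}\gamma_\alpha$, whose reciprocal is $e^{O(L)}$ in modulus, and sum over the monomials of Step 1. Running all the chains in parallel gives a network with error $e^{O(L)}4^{-D}$ from the polynomial. Its width and readout size are at most $e^{O(L)}24^D$. A suitable $D=O(L)$ makes the error at most $\delta/2$.

Finally, $|W_o|_\infty\le1$, and $U_o$ has infinity norm and 2-norm at most $1$. All other matrices $W_*,U_*$ vanish. Thus $A$ is triangular with spectral radius $1/2$, and so is the corresponding 2-norm matrix of Terzi et al. (2021, Theorem 2). Condition (4) was checked in Section 4. ∎

## Appendix D. Proof of Theorem 2

Put $H=\ln(1/\eta)$, $\ell=\ln(1/\varepsilon)$ and $Q=TH/\ell$, so that $\Lambda=\ln(2+Q)$.

**(a)** Let $k=\lceil H/(1-\lambda)\rceil$. Then $\|E-E_k\|\le\eta$ and $n=kn_u\le2TH$. By (2), $\mathbb P\{|E_k|>2\eta\}\le s^n$, where $s=e^{-\ell/n}$. Moreover,

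$$\frac1{1-s}\le1+\frac n\ell\le1+2Q.$$

Lemma 3(i), applied on the cube, gives $\|E_k\|\le(2\eta)^{c/\Lambda}$. Decreasing $c$ if needed, we have $c/\Lambda\le1$. Hence $\|E\|\le\eta+(2\eta)^{c/\Lambda}\le3\eta^{c/\Lambda}$.

**(b)** Fix an absolute constant $Q_0\ge3$ such that $4\ln Q\le\sqrt Q$ for $Q\ge Q_0$. If $Q<Q_0$, the constant $E=\eta$ works with $C=\ln(2+Q_0)$. Otherwise, put

$$k=\Big\lceil\frac{H}{(1-\lambda)\ln Q}\Big\rceil,\qquad n=kn_u\ge\frac{TH}{\ln Q},\qquad d=\Big\lceil\frac{4H}{\ln Q}\Big\rceil.$$

Let $\bar v$ be the mean of the $n$ entries of the $k$-window. By (6), $E=\frac12\lambda^k(\bar v/R)^d$ belongs to $\mathcal A(1,\lambda,r)$. Hoeffding's inequality gives

$$\mathbb P\{|\bar v|>Q^{-1/4}\}\le2\exp\big(-n/(2\sqrt Q)\big)\le2e^{-2\ell}\le\varepsilon.$$

Outside this event $|E|\le Q^{-d/4}\le\eta$, so (2) holds. At the history whose entries all equal $1$,

$$E=\tfrac12\lambda^kR^{-d}\ge\frac1{2eR}\,\eta^{(2+4\ln R)/\ln Q}.$$

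The claim follows because $\Lambda\le2\ln Q$. ∎

## Appendix E. Proof of Theorem 3

**(a)** Put $\varepsilon=\delta$ and $3\eta=\delta^{C_1\ln T}$, where $C_1\ge2$ will be chosen. Let $k$ be as in Lemma 4. At least $N/k$ of the instants are congruent modulo $k$. Their $k$-windows are disjoint, and hence independent.

Each of $k$, $1/\varepsilon$ and $\eta^{-C\ln T}$ is at most $\delta^{-C'\ln^2T}$, with $C'$ depending only on $r$ and $C_1$. The assumed sample size therefore suffices for Lemma 4. With probability at least $1-\beta$, every $E$ bounded by $\eta$ on $S$ satisfies $\mathbb P\{|E|>3\eta\}\le\delta$.

Apply Theorem 2(a) with threshold $3\eta$. Here

$$\Lambda=\ln(2+C_1T\ln T)\le\big(2+\log_2(2C_1)\big)\ln T,$$

so that $\|E\|\le3\delta^{\,cC_1/(2+\log_2(2C_1))}$. For $C_1$ large enough in terms of $r$, this is at most $3\delta^2\le\delta$. Finally, $\delta^{C\ln T}\le\eta$ whenever $C\ge C_1+2$.

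**(b)** A high power of the input mean is tiny on all the samples, but equals $1$ at a constant input. We cancel its sample values by a polynomial of much higher degree that remains small on the whole complex domain.

*Step 1: parameters.* Put $L=\ln(1/\delta)$ and $b=1/(32\ln4R)$, and define

$$k=\Big\lceil\frac{L}{8(1-\lambda)}\Big\rceil,\qquad n=kn_u,\qquad d=\Big\lfloor\frac{L}{4\ln2R}\Big\rfloor,\qquad D=2\lfloor b\,d\ln T\rfloor.$$

For $\delta_0$ small and $T_0$ large, these satisfy

$$d\ge\frac{L}{8\ln2R}\ge1,\qquad n\ge\frac{Td}{4},\qquad d\le b\,d\ln T\le D\le2b\,d\ln T,\qquad\frac Dn\le T^{-1/2}.$$

In particular $T^{D/16}\ge\delta^{-c\ln^2T}$ for a suitable $c$. It thus suffices to treat $N\le T^{D/16}$.

*Step 2: geometry of the samples.* Let $w_i\in[-1,1]^n$ be the $k$-window of $v^{(i)}$. Let $\bar w_i$ be the mean of its entries, and put $G_{ij}=w_i^Tw_j/n$. We claim that, with probability at least $1-\delta$,

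$$G_{ii}\ge\tfrac14\quad\text{and}\quad|\bar w_i|\le T^{-1/4}\quad\text{for all }i,\qquad\qquad\sum_{i\ne j}G_{ij}^D\le\tfrac12\,4^{-D}.\tag{8}$$

Since $\mathbb EG_{ii}=1/3$, Hoeffding's inequality bounds the failure probabilities of the first two conditions by $Ne^{-Td/288}$ and $2Ne^{-d\sqrt T/8}$.

For $i\ne j$, the quantity $nG_{ij}$ is a sum of $n$ martingale differences bounded by $1$. This also holds for overlapping windows, by ordering the products according to their later factor. Azuma's inequality gives $\mathbb P\{|G_{ij}|>t\}\le2e^{-nt^2/2}$. Since $D$ is even, integration yields

$$\mathbb EG_{ij}^D\le2(2/n)^{D/2}(D/2)!\le2(D/n)^{D/2}\le2T^{-D/4}.$$

By Markov's inequality, the third condition fails with probability at most $4(4T^{-1/8})^D$.

Now $\ln N\le(b/8)\,d\ln^2T$ and $D\ge d\ge1$. For $T_0$ large, the three failure probabilities therefore sum to at most $(2R)^{-8d}\le\delta$. Assume (8) from now on.

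*Step 3: interpolation.* The matrix $(G_{ij}^{2D})$ has diagonal entries at least $16^{-D}$ and off-diagonal row sums at most $16^{-D}/4$. It is thus invertible, and its inverse has infinity norm at most $2\cdot16^D$. Hence there are real numbers $c_i$, with $\max_i|c_i|\le2\cdot16^DT^{-d/4}$, such that

$$P(z)=\sum_{i=1}^Nc_i\Big(\frac{w_i^Tz}{n}\Big)^{2D}$$

satisfies $P(w_i)=\bar w_i^{\,d}$ for all $i$.

*Step 4: the interpolant is uniformly small.* Put $\Phi(z)=(z/\sqrt n)^{\otimes D}$. The Gram matrix of the vectors $\Phi(w_i)$ is $(G_{ij}^D)$. Its row sums are at most $2$ by (8), and so is its spectral norm. For every $z\in\Omega_r^n$, it follows that

$$\sum_i\Big|\frac{w_i^Tz}{n}\Big|^{2D}=\sum_i|\Phi(w_i)^T\Phi(z)|^2\le2\,|\Phi(z)|_2^2\le2R^{2D}.$$

By the choice of $b$, $(4R)^{2D}\le T^{d/8}$. For $T_0$ large we conclude that

$$|P(z)|\le4(4R)^{2D}T^{-d/4}\le4T^{-d/8}\le\tfrac12\qquad\text{on }\Omega_r^n.$$

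*Step 5: the unnoticed mismatch.* Let $p(z)=\big(n^{-1}\sum_lz_l\big)^d-P(z)$. This polynomial vanishes at every $w_i$, is at least $1/2$ at $(1,\dots,1)$, and is bounded by $2R^d$ on $\Omega_r^n$. By (6), $E=\lambda^kp/(4R^d)$ belongs to $\mathcal A(1,\lambda,r)$, and it vanishes on $S$. Since $\lambda^k\ge\delta^{1/4}/e$ and $R^{-d}\ge\delta^{1/4}$,

$$\|E\|\ge\frac{\sqrt\delta}{8e}\ge\delta$$

for $\delta_0$ small. ∎

## Appendix F. Proof of Theorem 4

Theorem 1 at accuracy $\delta^2$ gives a solution of (3) of the stated width, because $\mathcal L(1,1/2)\subseteq\mathcal L(B,\mu)$.

Put $\lambda'=\max\{\lambda,\sqrt\mu\}$ and $r'=\min\{r,r_0\}$. In this proof the constants $C$ refer to $r'$. By Proposition 2, there is $a_1\ge2$ such that, for $\delta\le1/2$, every solution of (3) satisfies

$$E:=\delta^{a_1}(\hat F-F)\in\mathcal A(1,\lambda',r'),\qquad\max_i|E(v^{(i)})|\le\eta:=3\delta^{2+a_1}<\tfrac14.$$

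Fix $s\in(0,1/4]$ with $(2+a_1)C\sqrt s\le1/2$, where $C$ is the constant of Lemma 3(ii). Put

$$k=\Big\lceil\frac{\ln(1/\eta)}{1-\lambda'}\Big\rceil,\qquad\varepsilon=(q\,s^{n_u})^k.$$

Both $1/\eta$ and $1/\varepsilon$ are bounded by fixed powers of $1/\delta$. For a suitable $a'$, Lemma 4 therefore shows that, with probability at least $1-\beta$, all these mismatches satisfy $\mathbb P\{|E|>3\eta\}\le\varepsilon$.

Since $\|E-E_k\|\le\eta$, it follows that $\mathbb P\{|E_k|>4\eta\}\le\varepsilon$. By Definition 3, this event has probability at most $s^{kn_u}$ under the uniform law on each convex set $Z$. These sets cover the $k$-windows of $\mathcal V$, so Lemma 3(ii) gives

$$\sup_{\mathcal V}|\hat F-F|\le\delta^{-a_1}\Big(\eta+C(4\eta)^{1-C\sqrt s}\Big)\le3\delta^2+12C\delta^{3/2}.$$

This is at most $\delta$ when $\delta_1$ is small enough. ∎
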